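\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bPhi}{\bar\Phi}

\begin{document}

\centerline{\Large\bf Can the window be removed from the random threshold?}
\vspace{.5cm}

\tableofcontents
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}
The random threshold of \cite{LL} selects the non-zero means in a collection of independent observations. In \cite{KL}, its window width is replaced by a lower bound $\kappa_n$ on the number $N$ of null terms, so as to avoid tuning. We ask how small this bound may be. For Gaussian noise of known variance we find a critical size, below which almost every coefficient is declared significant. For well separated data it is of order $n^{2/3}$, and we give the limiting probability of failure at that scale. For overlapping data the transition is sharp, and we give its exact constant. If the non-zero means have a common size, it occurs at about $5.34\,N^{1/3}R^{2/3}$, where $R$ is the oracle classification risk. No choice of $\kappa_n$ is consistent whenever the oracle is. A self-normalized criterion has this property for every positive proportion of null terms, and needs neither a window nor the variance. If the proportion may vanish and the variance is unknown, every procedure has an implicit window, whose smallest possible size we determine.

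\section{Introduction}

Lavielle and Lude\~na \cite{LL} and Keller and Lavielle \cite{KL} study the selection of the non-zero means in the model
\begin{equation}\label{eq:model}
Y_i=\mu_i+\sigma\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
We take the $\varepsilon_i$ to be independent and standard Gaussian. The number of null terms ($\mu_i=0$) is $N$, and $k^\star=n-N$.

Their random threshold (RT) removes the largest observations until the remaining ones look most like a complete sample of noise. It requires no testing level and no model for the significant terms. In \cite{LL} the fit is measured in a window of prescribed width. In \cite{KL} the window consists of all remaining observations, and the user only supplies a lower bound $\kappa_n$ on $N$. Consistency is proved there when $\kappa_n$ is proportional to $n$ and the null and significant terms are asymptotically separated.

If any valid lower bound would do, this would indeed remove the tuning. But $\kappa_n=1$ is valid and useless, because a window containing one observation always fits perfectly. So how large must $\kappa_n$ be, and can a procedure do without it?

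We know of no earlier study of this question. The closest work concerns other rules that select a subsample by its fit. Drees et al.\ \cite{DJRW} analyse the minimum distance choice of a tail threshold, and find that for Pareto data it does not select subsamples of size $o(n)$. Berenguer-Rico et al.\ \cite{BJN} discuss estimation of the number of good observations when all outliers lie outside their range. In multiple testing, sharp classification bounds are available for known noise and sparse means \cite{NR,ACR}. The theory for an unknown null distribution in \cite{RV,KG}, where the null mean is unknown too, requires the null terms to be a majority, which amounts to a prior bound $\kappa_n=n/2$.

This article answers both parts of the question. We compute the critical value of $\kappa_n$ without any separation assumption. It depends on the unknown oracle risk, so it cannot be fixed in advance. We then give a rule that has no window and works for any positive proportion of null terms. Finally, matching bounds over all procedures show what remains of the window when this proportion may vanish.

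Section~\ref{sec:proc} recalls the procedure, and Section~\ref{sec:asym} locates its critical window. Section~\ref{sec:ext} treats other procedures, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{The varying window procedure}\label{sec:proc}

\subsection{Selecting the significant coefficients}

Let $\bPhi=1-\Phi$ be the Gaussian tail function and $X_i=-\log\{2\bPhi(|Y_i|/\sigma)\}$. The null $X_i$ are standard exponential. It is convenient to sort in increasing order, and to index windows by their width $m$. The procedure of \cite{KL} is then as follows.
\begin{enumerate}
\item Sort the $|Y_i|$ as $y_1<\dots<y_n$ and the $X_i$ as $x_1<\dots<x_n$.
\item For $1\le j\le m$, let
\[
T_{m,j}=x_m+\dots+x_{m-j+1},\qquad Q_{m,j}=\frac jm\Big(1+\sum_{i=j+1}^m\frac1i\Big)T_{m,m}.
\]
\item Let $G_m=\max_j|T_{m,j}-Q_{m,j}|$ and $\eta(m)=G_m/\sqrt m$.
\item Let $\hat m$ minimize $\eta(m)$ over $\kappa_n\le m<n$, and select the $\hat k=n-\hat m$ largest observations.
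\end{enumerate}
In the \emph{unknown variance version}, $\sigma^2$ is replaced in the window of width $m$ by $\hat\sigma_m^2=m^{-1}\sum_{i\le m}y_i^2$. Unless stated otherwise, RT means the version with known variance.

\subsection{Classification risk and collapse}

Let $\err(k)$ be the number of false detections plus non-detections when the $k$ largest observations are selected. Define
\[
A(t)=\sum_{\mu_i\ne0}\PP(X_i\le t),\qquad V(t)=Ne^{-t},\qquad R_n=\inf_{t\ge0}\{A(t)+V(t)\}.
\]
Thus $R_n$ is the risk of the oracle, that is, of the best deterministic threshold.

Let $J$ be the number of null terms among the $k^\star$ largest observations. It is also the number of significant terms among the $N$ smallest, so every threshold makes at least $J$ errors. Hence
\begin{equation}\label{eq:J}
\EE J\le R_n,\qquad |k-k^\star|\le\err(k)\le 2J+|k-k^\star|.
\end{equation}
A procedure is \emph{consistent} if it makes $o_P(n)$ errors. We say that RT \emph{collapses} if $\hat m<N/2$, and write $p_n$ for the probability of this event.

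\section{Asymptotic properties}\label{sec:asym}

We use the following framework.
\begin{itemize}
\item[{\bf AF1}] $N/n\to\pi_0\in(0,1)$.
\item[{\bf AF2}] $\alpha_n=\min_{\mu_i\ne0}|\mu_i|/\sigma$ tends to infinity, at any speed.
\item[{\bf AF3}] $\kappa_n\ge1$ and $\limsup\kappa_n/N<1$.
\end{itemize}
Unlike \cite{LL,KL}, we do not require $\alpha_n$ to grow fast enough to separate the two groups. Under AF1 and AF2 we have $R_n=o(n)$, but $R_n/n$ may decay arbitrarily slowly.

Collapse results from a competition between two minima of $\eta$. A narrow window looks uniform rather than exponential, but its entries are small, and so is its gap. We show in Appendix~\ref{app:short} that $\eta(m)\sim c_*m^{3/2}/N$ in probability for $1\ll m\ll n$, where
\[
c_*=\tfrac12u_0(1-u_0)\approx0.08095,\qquad 1-u_0=e^{-2u_0},\quad 0<u_0<1.
\]
This has to be compared with the height of the intended minimum,
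\[
W_n=\min_{N/2\le m<n}\eta(m).
\]

\subsection{Height of the minimum}

Both overlap and noise contribute to $W_n$. Write $\|\cdot\|$ for the supremum norm on $[0,\infty)$. With $b_t=A(t)-V(t)$, the overlap is measured by
\begin{equation}\label{eq:d}
M_n=\inf_{t\ge0}\|d_t\|,\qquad d_t(x)=\int_{x\wedge t}^t\{b_t-A(y)\}\,dy-\int_{x\vee t}^\infty V(y)\,dy.
\end{equation}
For the noise, let $h(x)=1-(1+x)e^{-x}$ and
\[
Z_n(x)=\frac1{\sqrt N}\sum_{\mu_i=0}\big\{(X_i-x)_+-e^{-x}-(X_i-1)(1+x)e^{-x}\big\},\qquad
\Xi_n=\min_{a\in\mathbb R}\|Z_n+ah\|.
\]
Then $\Xi_n$ converges in law to $\Xi=\min_a\|Z+ah\|$, where $Z$ is the centred Gaussian process with
\[
\EE Z(x)Z(y)=(2+y-x)e^{-y}-\{1+(1+x)(1+y)\}e^{-x-y},\qquad x\le y.
\]

\begin{theorem}[Height of the minimum]\label{th:height}
Assume AF1 and AF2.
\begin{itemize}
\item[i)] $(\frac12-o(1))R_n\le M_n\le R_n\log(eN/R_n)$.
\item[ii)] $W_n=(1+o_P(1))M_n/\sqrt N+O_P(1)$, and $W_n\ge(1-o_P(1))\Xi_n$.
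\item[iii)] If $M_n=o(\sqrt n)$ and $\max_i|\mu_i|/\sigma=o(n^{1/4})$, then $W_n=\Xi_n+o_P(1)$.
\item[iv)] If all non-zero means have modulus $\sigma\alpha_n$, then $M_n\sim R_n\sim\sqrt{8Nk^\star}\,\bPhi(\alpha_n/2)$. If moreover $\alpha_n=o(n^{1/4})$, then
\[
W_n=(1+o_P(1))\max\{\Xi_n,\ R_n/\sqrt N\}.
\]
\end{itemize}
\end{theorem}

Part iv) gives a meaning to a number that RT computes and then discards. If $R_n\gg\sqrt n$ and there is no collapse, then $G_{\hat m}/R_n\to1$ in probability: the minimal gap estimates the oracle risk.

\subsection{The critical window}

\begin{theorem}[Critical window]\label{th:crit}
Assume AF1, AF2 and AF3. For every $\delta>0$,
\[
\PP\big(\err(\hat k)\le\delta n\ \text{ or }\ \hat k\ge(1-\delta)n\big)\to1 .
\]
In particular, RT is consistent if and only if $p_n\to0$. Furthermore:
\begin{itemize}
\item[i)] If $M_n=O(\sqrt n)$, then $p_n\to0$ if and only if $\kappa_n/n^{2/3}\to\infty$, and $p_n\to1$ if $\kappa_n/n^{2/3}\to0$.
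\item[ii)] Under the conditions of Theorem~\ref{th:height} iii), if $\kappa_n/N^{2/3}\to\lambda\in(0,\infty)$, then
\[
p_n\to\PP(\Xi>c_*\lambda^{3/2})\in(0,1).
\]
\item[iii)] If $M_n/\sqrt n\to\infty$, let
\[
\kappa_n^\star=\big(NM_n^2/c_*^2\big)^{1/3}\approx5.34\,N^{1/3}M_n^{2/3}.
\]
Then $p_n\to1$ if $\limsup\kappa_n/\kappa_n^\star<1$, and $p_n\to0$ if $\liminf\kappa_n/\kappa_n^\star>1$.
\end{itemize}
\end{theorem}

In the separated framework of \cite{KL} we have $R_n\to0$, so part i) applies. The proportional bound assumed there can be lowered to $\kappa_n\gg n^{2/3}$, and no further. For means of common modulus $\sigma\sqrt{2r\log n}$, the critical window is
\[
n^{\max(2/3,\ 1-r/6)+o(1)}.
\]

These sizes are not negligible. The running example of \cite{KL} has $N=400$ and $\eta(400)=0.28$. As a rough indication only, $c_*m^{3/2}/N$ is below this value for all $m$ up to about $120$.

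\subsection{Bounded signal-to-noise ratio and default values}

\begin{theorem}[There is no default window]\label{th:nodefault}
Both RT and its unknown variance version satisfy the following.
\begin{itemize}
\item[i)] Assume AF1, and let all non-zero $|\mu_i|/\sigma$ equal a fixed constant. For each $\delta>0$ there is $c_0>0$ such that $\PP(\hat k\ge(1-\delta)n)\to1$ whenever $\kappa_n\le c_0n$.
\item[ii)] For every sequence $(\kappa_n)$, there is a model satisfying AF1 and AF2 in which the procedure is not consistent.
\end{itemize}
\end{theorem}

Part i) bears on the closing question of \cite{KL}, about the limit of RT at constant signal-to-noise ratio. As $\kappa_n/n$ decreases to zero, so does any limiting threshold.

\section{Extensions}\label{sec:ext}

\subsection{A rule without a window}

Narrow windows win because their gap is measured on an absolute scale. We therefore divide the gap by the total of the window, as in the Lorenz curve test of \cite{GG}. If squares are used in place of the $X_i$, the variance cancels too. Define
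\[
S_2(s)=\int_0^sy_{\lceil u\rceil}^2\,du,\qquad \ell_2(u)=\int_0^u\Phi^{-1}\Big(\frac{1+v}2\Big)^2dv,\qquad
\zeta_2(m)=\sup_{0\le u\le1}\Big|\frac{S_2(um)}{S_2(m)}-\ell_2(u)\Big|.
\]
Let $\tilde m$ minimize $\zeta_2(m)$ over \emph{all} $1\le m\le n$, and let $\tilde k=n-\tilde m$.

\begin{theorem}[Removal of the window]\label{th:free}
For arbitrary means and arbitrary $\sigma$, if $\liminf N/n>0$, then
\[
\err(\tilde k)=O_P\big(R_n+\sqrt n/\log n\big).
\]
\end{theorem}

This rule is thus consistent whenever the oracle is, even if the null terms form a small minority.

\subsection{Few null terms}

When $N/n$ may vanish and $\sigma$ is unknown, no procedure escapes, even on separated data. Let $\Theta_n(N)$ be the set of $(\mu,\sigma)$ with exactly $N$ null terms and
\begin{equation}\label{eq:sep}
\sum_{\mu_i\ne0}\PP\big(Y_i^2\le\sigma^2(2\log N+1)\big)\le 1/N.
\end{equation}
On this set a deterministic threshold makes no error, with probability tending to one as $N\to\infty$. The set $\Theta_n(n)$ corresponds to pure noise.

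For the upper bound we use a forward search in the spirit of \cite{Hadi,AR}. With $y_{n+1}=\infty$, it keeps as null the $\check m$ smallest observations, where
\[
\check m=\min\{m\ge\kappa:\ y_{m+1}^2>2\hat\sigma_m^2\log m\}.
\]

\begin{theorem}[Every procedure has a window]\label{th:all}
There are absolute constants $c,C,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $n\ge2\kappa$.
\begin{itemize}
\item[i)] Suppose that a procedure makes no error with probability at least $1/2$ throughout $\Theta_n(\kappa)$. Then, on pure noise of some variance, it selects $n-\kappa$ coefficients with probability at least $(c/\log\kappa)^{\kappa/2}$.
\item[ii)] The rule $\check m$ makes no error with probability at least $1-C/\sqrt{\log\kappa}$ throughout $\Theta_n(N)$, for all $\kappa\le N\le n$. On pure noise, it selects $n/2$ coefficients or more with probability at most $(C/\log\kappa)^{\kappa/2}$.
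\end{itemize}
\end{theorem}

Neither bound depends on $n$. Suppose that we tolerate a probability $\delta\to0$ of declaring half of a pure noise sample significant. Then the smallest number of null terms from which a procedure can guarantee recovery in large samples is
\[
(2+o(1))\,\frac{\log(1/\delta)}{\log\log\log(1/\delta)} .
\]

\section{Conclusion}\label{sec:concl}

The lower bound in the varying window procedure is a tuning parameter. It must be smaller than the number of null terms, and larger than a critical size set by the noise and the oracle risk. Self-normalization removes it for any positive proportion of null terms. Without that condition, an unknown variance forces a window on every procedure, although this window need not grow with $n$.

Our results are theoretical and concern independent Gaussian noise. For the unknown variance version of RT we have shown that no default window exists, but we have not computed its critical size.

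\appendix

\section{The criterion in narrow windows}\label{app:short}

In the proofs we take $\sigma=1$ unless stated otherwise, and $c,C$ are positive constants that may change from line to line. Put
\[
q_1(v)=-\log(1-v),\qquad q_2(v)=\Phi^{-1}\Big(\frac{1+v}2\Big)^2,\qquad \ell_r(u)=\int_0^uq_r,\qquad S_1(s)=\int_0^sx_{\lceil u\rceil}\,du.
\]
Define $\zeta_1$ as $\zeta_2$, with $(S_1,\ell_1)$ in place of $(S_2,\ell_2)$. The identity in the next lemma is the usual duality between Lorenz curves and integrated tails; see \cite{OR}.

\begin{lemma}\label{lem:dual}
With $S=S_1(m)$, we have $|G_m-S\zeta_1(m)|\le2S/m$ and
\[
S\zeta_1(m)=\sup_{x\ge0}\Big|\sum_{i\le m}(x_i-x)_+-Se^{-mx/S}\Big|.
\]
\end{lemma}

\noindent\emph{Proof.} Let $B(u)=1-\ell_1(1-u)=u-u\log u$, and let $T(s)=S-S_1(m-s)$, which interpolates the $T_{m,j}$ linearly. Then $S\zeta_1(m)=\sup_s|T(s)-SB(s/m)|$. We have $0\le\log(m/j)-\sum_{i=j+1}^m1/i\le1/j$, and $mB(s/m)$ differs by at most $1$ from its chords between consecutive integers. This proves the inequality.

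On non-decreasing, continuous, concave functions on $[0,m]$, the transform $f^*(x)=\max_s\{f(s)-sx\}$ is inverted by $f(s)=\inf_{x\ge0}\{f^*(x)+sx\}$. Both maps are $1$-Lipschitz for the supremum norm, so they are isometries. The transforms of $T$ and $SB(\cdot/m)$ are the two functions in the statement. $\square$

\medskip
Each $q_r$ is a power series on $[0,1)$ with non-negative coefficients. For $q_2=z^2$, this follows from $z'=\sqrt{\pi/2}\,e^{z^2/2}$, which makes all derivatives of $z$ non-negative. Write $\ell_r(v)=\sum_ja_jv^j$. The ratio
\[
\varphi_r(v)=\ell_r(v/2)/\ell_r(v)
\]
is the mean of $2^{-j}$ under weights proportional to $a_jv^j$, so it is strictly decreasing on $[0,1]$. It follows that
\[
g_r(v)=\sup_{0\le u\le1}|\ell_r(uv)/\ell_r(v)-\ell_r(u)|,
\]
extended by continuity at $0$, is continuous and positive on $[0,1)$. Differentiation gives $g_1(0)=\max_u\{u^2-\ell_1(u)\}=u_0(1-u_0)$.

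\begin{lemma}\label{lem:short}
Suppose that $\liminf N/n>0$ and $R_n=o(n)$. Let $\delta>0$ and $m_n\to\infty$. For $r=1,2$, uniformly in $m_n\le m\le(1-\delta)N$,
\[
\sup_{s\le m}|S_r(s)-N\ell_r(s/N)|=o_P\big(N\ell_r(m/N)\big),\qquad \zeta_r(m)=g_r(m/N)+o_P(1).
\]
\end{lemma}

\noindent\emph{Proof.} Since $R_n=o(n)$, we have $A(L)=o(n)$ for every fixed $L$. The likelihood ratio $e^{-\mu^2/2}\cosh(\mu y)$ of $|\mu+\varepsilon|$ to $|\varepsilon|$ is increasing, so $A(t)/(1-e^{-t})$ is non-decreasing. Let $U_i=1-e^{-X_i}$. The count $\#\{i:U_i\le v\}$ therefore has mean $Nv(1+o(1))$, uniformly in $v\le1-\delta/2$. Its variance is at most its mean.

Let $i_n=\lceil\sqrt{m_n}\rceil$. Apply Chebyshev's inequality along a geometric grid of $[i_n/(2N),1-\delta/2]$. For any fixed grid ratio and relative tolerance, the failure probabilities sum to $O(1/i_n)$. By monotonicity, the ordered $U_i$ satisfy $u_i=(1+o_P(1))i/N$ uniformly in $i_n\le i\le(1-\delta)N$.

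As $vq_r'(v)/q_r(v)$ is bounded on $(0,1-\delta/2]$, we get $q_r(u_i)=(1+o_P(1))q_r(i/N)$ in the same range. Now sum, using $x_i=q_1(u_i)$ and $y_i^2=q_2(u_i)$. The first $i_n$ terms and the Riemann sum error contribute $O_P(i_nq_r(m/N))$, whereas $N\ell_r(m/N)\ge cm\,q_r(m/N)$. This proves the first claim, which implies the second. $\square$

\medskip
Combining the lemmas, we obtain uniformly in the same range
\begin{equation}\label{eq:short}
\eta(m)=(1+o_P(1))\sqrt N\,\gamma(m/N),\qquad \gamma(v)=\ell_1(v)g_1(v)/\sqrt v .
\end{equation}
The function $\gamma$ is continuous and positive on $(0,1)$, and $\gamma(v)\sim c_*v^{3/2}$ as $v\to0$.

\section{Proof of Theorem~\ref{th:height}}

Let $\hat A(y)$ count the significant $X_i\le y$, and let $\hat V(y)$ count the null $X_i>y$. Define $\hat b_t$, $\hat d_t$ and $\hat M_n$ as in (\ref{eq:d}), with $\hat A,\hat V$ in place of $A,V$. Then
\begin{equation}\label{eq:dhat}
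\hat d_t(x)=\sum_{\mu_i\ne0,\ X_i\le t}(X_i-x)_+-\sum_{\mu_i=0,\ X_i>t}(X_i-x)_+ .
\end{equation}
The window $\{i:X_i\le t\}$ has width $N+\hat b_t$ and total $\sum_{\mu_i=0}X_i+\hat d_t(0)$. By AF2 and Chebyshev's inequality, for every fixed $L>0$,
\begin{equation}\label{eq:A}
A(L)=o(n),\qquad A(L)=o(A(L+1)),\qquad \hat A(L)=A(L)+o_P(\sqrt n).
\end{equation}

\paragraph{Step 1: the noise.}
We have $\sum_{\mu_i=0}\{(X_i-x)_+-e^{-x}\}=\int_x^\infty(\hat V-V)$, and $\EE\int_L^\infty|\hat V-V|\le2\sqrt Ne^{-L/2}$. Donsker's theorem thus shows that $Z_n$ converges in law to $Z$, in the space of continuous functions vanishing at infinity. (Up to a change of variable, $Z$ is the null limit process of \cite{LL}.) Hence $\Xi_n$ converges in law to $\Xi$.

The Gaussian variable $h(2)Z(1)-h(1)Z(2)$ is non-degenerate, and its modulus is at most $2\Xi$. So $\Xi$ is almost surely positive and has unbounded support. Also, $\Xi$ is a continuous seminorm of a centred Gaussian vector in a separable Banach space. The function $s\mapsto\PP(\Xi\le s)$ is therefore positive and log-concave on $(0,\infty)$ \cite{Borell}, hence continuous there.

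\paragraph{Step 2: $d_t$ is flat on bounded intervals.}
By (\ref{eq:d}), for $0\le x<x'\le t$,
\begin{equation}\label{eq:slope}
\Big|b_t-\frac1{x'-x}\int_x^{x'}A\Big|\le\frac{2\|d_t\|}{x'-x}.
\end{equation}
Let $t=t_n\to\infty$ and fix $L\ge1$. The intervals $[L-1,L]$ and $[L+1,L+2]$ give $A(L+1)-A(L)\le4\|d_t\|$. So $A(L)=o(\|d_t\|)$ by (\ref{eq:A}). The interval $[0,L]$ gives $|b_t|\le A(L)+2\|d_t\|/L$. Since $L$ is arbitrary,
\begin{equation}\label{eq:b}
b_t=o(\|d_t\|).
\end{equation}
Inequality (\ref{eq:slope}) also holds with hats. By (\ref{eq:A}), the same argument shows that, for random $t\to\infty$ in probability and fixed $L$,
\begin{equation}\label{eq:flat}
|\hat b_t|+\sup_{x\le L}|\hat d_t(x)-\hat d_t(0)|=o_P\big(\|\hat d_t\|+\sqrt n\big).
\end{equation}

\paragraph{Step 3: comparison of $\hat M_n$ and $M_n$.}
For large $n$ and all $t$ we have $A(t)+V(t)\le C\|d_t\|$. Indeed $V(t)=|d_t(t)|$, which settles $t\le2$. For $t\ge2$, use (\ref{eq:slope}) on $[0,1]$ and $A(1)\le A(t)/2$.

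Apply Bernstein's inequality at the points where $A$ or $V$ is an integer, and interpolate by monotonicity. With probability tending to one, for all $y$,
\[
|\hat A(y)-A(y)|\le C\log n\,\sqrt{A(y)+1},\qquad|\hat V(y)-V(y)|\le C\log n\,\sqrt{V(y)+1},
\]
and no null $X_i$ exceeds $2\log n$. On this event, uniformly in $t\le2\log n$,
\begin{equation}\label{eq:unif}
\|\hat d_t-d_t\|\le C\log^2n\,\sqrt{\|d_t\|+1}=o\big(\|d_t\|+\sqrt n\big).
\end{equation}
For $t\ge2\log n$, the second sum in (\ref{eq:dhat}) vanishes on this event and has expectation $o(1)$. The first sum is non-negative and non-decreasing in $t$. Both infima can thus be restricted to $t\le2\log n$, up to $o(1)$. Hence
\begin{equation}\label{eq:M}
\hat M_n=(1+o_P(1))M_n+o_P(\sqrt n).
\end{equation}

\paragraph{Step 4: proof of i).}
Define $\tau$ and $\rho$ by $A(\tau)=V(\tau)=\rho$. Then $\rho\le R_n\le N$, and
\begin{equation}\label{eq:tau}
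M_n\le\|d_\tau\|=\rho+\int_0^\tau A\le\rho\log(eN/\rho)\le R_n\log(eN/R_n)=o(n).
\end{equation}
Take $t$ with $\|d_t\|\sim M_n$. Since $V(t)\le\|d_t\|$, we have $t\to\infty$. By (\ref{eq:b}), $R_n\le2V(t)+b_t\le(2+o(1))M_n$.

\paragraph{Step 5: expansion of the gap.}
Call a random window $\{i:X_i\le t\}$ \emph{central} if its width $m$ and its total $S$ are both $N+o_P(n)$. By (\ref{eq:A}), this forces $t\to\infty$ in probability. We claim that, for central windows,
\begin{equation}\label{eq:Psi}
G_m=(1+o_P(1))\Psi(t),\qquad\Psi(t)=\max\big\{\|\hat d_t\|,\ \|\sqrt NZ_n+\hat d_t(0)h\|\big\}.
\end{equation}
As $m/S\to1$, the gradient of $(S,m)\mapsto Se^{-mx/S}$ tends to $((1+x)e^{-x},-xe^{-x})$, uniformly in $x$. Expand at $(N,N)$, and use (\ref{eq:flat}) to discard the term in $m-N=\hat b_t$. Uniformly in $x$,
\[
\sum_{i\le m}(x_i-x)_+-Se^{-mx/S}=\sqrt NZ_n(x)+\hat d_t(0)h(x)+\{\hat d_t(x)-\hat d_t(0)\}+o_P\big(\|\hat d_t\|+\sqrt n\big).
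\]
Choose $L_n\to\infty$ so slowly that (\ref{eq:flat}) holds with $L=L_n$. The following statements hold up to errors of the order just displayed.
\begin{itemize}
\item On $[0,L_n]$ the right side equals $\sqrt NZ_n+\hat d_t(0)h$. This function is constant beyond $L_n$, so it attains its norm on $[0,L_n]$.
\item On $[L_n,\infty)$ the right side equals $\hat d_t$. This function is constant before $L_n$, so it attains its norm on $[L_n,\infty)$.
\end{itemize}
Lemma~\ref{lem:dual} gives $G_m=\Psi(t)+o_P(\|\hat d_t\|+\sqrt n)$. Since $\Psi(t)\ge\max\{\|\hat d_t\|,\sqrt N\Xi_n\}$ and $\Xi>0$, this proves (\ref{eq:Psi}).

\paragraph{Step 6: localization and proof of ii).}
As $\|h\|=1$,
\begin{equation}\label{eq:sandwich}
\max\{\hat M_n,\sqrt N\Xi_n\}\le\min_t\Psi(t)\le\hat M_n+\sqrt N\|Z_n\|=o_P(n).
\end{equation}
A minimizer $t$ of $\Psi$ gives a central window. Indeed, $t\le L$ would imply $\|\hat d_t\|\ge\int_L^\infty\hat V=Ne^{-L}+o_P(n)$. So $t\to\infty$, and both $\hat d_t(0)$ and, by (\ref{eq:flat}), $\hat b_t$ are $o_P(n)$. Hence $\sqrt NW_n\le(1+o_P(1))\min\Psi$.

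Conversely, let $m$ attain $W_n$, so that $G_m=o_P(n)$. By (\ref{eq:short}), $m\ge N-o_P(n)$. Lemmas~\ref{lem:dual} and~\ref{lem:short}, applied at $s=N/2$, give
\[
\big|N\ell_1(1/2)-\ell_1(N/(2m))\,S\big|\le o_P(n)+2S/m .
\]
Thus $S=O_P(n)$. By (\ref{eq:A}), $S\ge L(m-N-o_P(n))$ for every fixed $L$, so $m=N+o_P(n)$. The last display then gives $S=N+o_P(n)$. This window is therefore central too, and
\begin{equation}\label{eq:W}
\sqrt N\,W_n=(1+o_P(1))\min_t\Psi(t).
\end{equation}
Part ii) follows from (\ref{eq:M}), (\ref{eq:sandwich}) and (\ref{eq:W}).

\paragraph{Step 7: proof of iii).}
Let $a_n$ attain $\Xi_n$. Letting $x\to\infty$ shows that $|a_n|\le\Xi_n$. The function $t\mapsto\hat d_t(0)$ increases from $-\sum_{\mu_i=0}X_i$ to $\sum_{\mu_i\ne0}X_i$. Both sums exceed $cn$ with probability tending to one, and the jumps are at most $\max_iX_i\le\max_iY_i^2+C=o_P(\sqrt n)$. So we can choose $t$ with $\hat d_t(0)=a_n\sqrt N+o_P(\sqrt n)$.

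Let $t_0$ attain $\hat M_n=o_P(\sqrt n)$. By (\ref{eq:dhat}), $|\hat d_t-\hat d_{t_0}|$ is largest at $x=0$. Hence $\|\hat d_t\|\le|\hat d_t(0)|+2\hat M_n$, and $\Psi(t)\le\sqrt N\Xi_n+o_P(\sqrt n)$. This matches the lower bound in (\ref{eq:sandwich}).

\paragraph{Step 8: proof of iv).}
Write $\alpha=\alpha_n$, and let $z$ be related to $t$ by $e^{-t}=2\bPhi(z)$. Then $A(t)=k^\star\{\bPhi(\alpha-z)-\bPhi(\alpha+z)\}$. At $z=\alpha/2+2s/\alpha$, Mills' ratio gives, locally uniformly in $s$,
\[
A\sim k^\star\bPhi(\alpha/2)e^{s},\qquad V\sim2N\bPhi(\alpha/2)e^{-s}.
\]
Therefore $\rho\sim\sqrt{2Nk^\star}\,\bPhi(\alpha/2)$ and $A(\tau+s)\sim\rho e^s$. Since $A$ and $V$ are monotone, $R_n\sim2\rho$.

Let $H$ be the Gaussian hazard rate, which is increasing. We have $(\log A)'(t)\ge H(\alpha-z)/H(z)\ge1/2$ for $t\le\tau$ and large $n$. So $A(\tau-s)\le\rho e^{-s/2}$ for $0\le s\le\tau$. By dominated convergence, if $t=\tau+o(1)$, then uniformly in $x\le t$,
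\begin{equation}\label{eq:profile}
d_t(x)=(t-x)b_t-\rho(2-e^{x-t})+o(\rho).
\end{equation}
In particular $M_n\le\|d_\tau\|\sim2\rho$. If $\|d_t\|\sim M_n$, then $b_t=o(\rho)$ by (\ref{eq:b}). As $b_t$ is increasing in $t$ and $b_{\tau+s}/\rho\to e^s-e^{-s}$, we get $t=\tau+o(1)$. Taking $x=t-s$ in (\ref{eq:profile}), with $s$ fixed and large, proves that $M_n\sim2\rho$.

The formula for $W_n$ follows from ii) if $R_n\gg\sqrt n$, and from iii) if $R_n\ll\sqrt n$. By passing to subsequences, it remains to treat $R_n\asymp\sqrt n$. The lower bound is in (\ref{eq:sandwich}). For the upper bound, choose $t$ with $d_t(0)=a_n\sqrt N$. The function $d_t(0)$ is continuous and increasing in $t$, and $d_{\tau+s}(0)\sim\tau\rho(e^s-e^{-s})$ for fixed $s\ne0$. So $t=\tau+o_P(1)$, and $tb_t=O_P(\rho)$ by (\ref{eq:profile}).

For $x\ge t-\sqrt t$ it follows that $|d_t(x)|\le2\rho+o_P(\rho)$. For smaller $x$, (\ref{eq:profile}) is affine in $x$ and lies between $d_t(0)$ and $-2\rho$, up to $o_P(\rho)$. Since $\tau\sim\frac12\log n$, (\ref{eq:unif}) applies, and $\Psi(t)\le\max\{R_n,\sqrt N\Xi_n\}+o_P(\sqrt n)$. $\square$

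\section{Proofs of Theorems~\ref{th:crit} and~\ref{th:nodefault}}

\paragraph{Theorem~\ref{th:crit}.}
By Step~6, $W_n=o_P(\sqrt n)$, and any width attaining it is $N+o_P(n)$. By AF3 such a width is admissible with probability tending to one. Equation (\ref{eq:short}) then excludes $\delta n\le\hat m\le N/2$. If $\hat m\ge N/2$, it attains $W_n$, and (\ref{eq:J}) gives $\err(\hat k)=o_P(n)$. This proves the dichotomy.

By passing to subsequences, we may assume that either $\kappa_n\ge\delta n$ for some $\delta>0$, or $\kappa_n=o(n)$. In the first case $p_n\to0$, which agrees with all claims because $\kappa_n^\star=o(n)$. In the second case,
\[
W_n^-:=\min_{\kappa_n\le m<N/2}\eta(m)=(1+o_P(1))\,c_*\kappa_n^{3/2}/N+o_P(1).
\]
For $\kappa_n\ge\sqrt n$ this follows from (\ref{eq:short}). For $\kappa_n<\sqrt n$ both sides tend to zero, as $m=\lceil\sqrt n\rceil$ shows. Collapse occurs if $W_n^-<W_n$, and does not occur if $W_n^->W_n$. Parts i)--iii) now follow from Theorem~\ref{th:height} ii), iii) and the properties of $\Xi$ in Step~1. $\square$

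\paragraph{Theorem~\ref{th:nodefault}.}
i) Let $f(y)=-\log\{2\bPhi(y)\}$, so that $0\le f'(y)\le1+y$. In both versions $G_m$ is at most the total of the window, which is at most $Cm(1+\hat\sigma_n^2)$. So $\eta(\kappa_n)\le C\sqrt{\kappa_n}$ with probability tending to one.

The empirical quantile function of the $|Y_i|$ converges in $L^2$, in probability, to that of a fixed folded Gaussian mixture $F$. Let $Y^{(v)}$ have the law $F$ truncated above its $v$-quantile. Let $s_v=1$ for known variance, and $s_v^2=\EE(Y^{(v)})^2$ otherwise. Uniformly in $v=m/n\in[\delta,1]$, the quantile function of the transformed window approaches that of $f(Y^{(v)}/s_v)$ in $L^1$, and the latter is continuous in $v$.

None of these laws is exponential. For $v<1$ they are bounded. For $v=1$ we would need $1-F(y)=\{2\bPhi(y/s_1)\}^\theta$ for some $\theta>0$, whereas $\log(1-F(y))=-y^2/2+|\mu|y+O(\log y)$ has a linear term. A Lorenz curve determines a law up to scale. By Lemma~\ref{lem:dual} and compactness, $\min_{m\ge\delta n}\eta(m)\ge c\sqrt n$ with probability tending to one. Any $c_0<(c/C)^2$ will do.

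ii) If $\limsup\kappa_n/n>0$, take $\pi_0$ smaller than this limit and use $\err(\hat k)\ge\kappa_n-N$. If $\kappa_n=o(n)$, part i) shows that $\hat k/n\to1$ for each fixed signal size. By a diagonal argument, the same holds for some $\alpha_n\to\infty$. $\square$

\section{Proof of Theorem~\ref{th:free}}

The claim is trivial along subsequences with $R_n\ge cn$, so assume $R_n=o(n)$. Put $\psi(w)=w\log(e/w)$ and $w_n=(R_n+\sqrt n/\log n)/n$.

Let $S^0$ be defined as $S_2$, from the null terms alone. The quantity $\sup_{s\le N}|S^0(s)-N\ell_2(s/N)|$ is at most $N$ times the $L^1$ distance between the empirical and true distribution functions of the null squares. Its expectation is at most $\sqrt N\int_0^\infty\PP(\varepsilon_1^2>u)^{1/2}du=O(\sqrt n)$.

The difference $S^0-S_2$ is non-negative and non-decreasing on $[0,N]$. Its final value is at most the sum of $J$ null squares, hence at most $Ju+\sum_i(\varepsilon_i^2-u)_+$ for any $u\ge0$. With $u=2\log(n/R_n)$, (\ref{eq:J}) bounds the expectation by $2n\psi(R_n/n)$. (If $R_n=0$, then $J=0$.) Thus
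\begin{equation}\label{eq:S2}
\sup_{s\le N}|S_2(s)-N\ell_2(s/N)|=O_P(n\psi(w_n)),\qquad\zeta_2(\tilde m)\le\zeta_2(N)=O_P(\psi(w_n)).
\end{equation}

For fixed $m$, $\zeta_2(m)$ is bounded below by a positive constant, because $S_2(um)$ is linear on $[0,1/m]$ and $\ell_2$ is strictly convex. So $\tilde m\to\infty$ in probability. Lemma~\ref{lem:short} and the positivity of $g_2$ then show that $\PP(\tilde m>N/2)\to1$.

Let $s=\min(\tilde m,N)$ and $v=s/\max(\tilde m,N)$. By (\ref{eq:S2}), the ratio $S_2(s/2)/S_2(s)$ is within $O_P(\psi(w_n))$ of both $\varphi_2(s/N)$ and $\varphi_2(s/\tilde m)$. Hence $\varphi_2(v)-\varphi_2(1)=O_P(\psi(w_n))$.

As $v\to1$ we have $1-\ell_2(v)\sim2\psi(1-v)$, so $\varphi_2(v)-\varphi_2(1)\sim2\ell_2(1/2)\psi(1-v)$. Since $\varphi_2$ is strictly decreasing, $\varphi_2(v)-\varphi_2(1)\ge c\psi(1-v)$ on $[0,1]$. Finally, $\psi$ is increasing on $[0,1]$ and $\psi(Kw_n)\sim K\psi(w_n)$ for fixed $K$. So $1-v=O_P(w_n)$, and (\ref{eq:J}) completes the proof. $\square$

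\section{Proof of Theorem~\ref{th:all}}

\paragraph{Lower bound.}
We hide the null terms in a Gaussian sample of larger variance. Confusing signal with additional variance is a standard device; see for instance \cite{CV,RV}.

Let $w=6\sqrt{\log\kappa}$, $s=nw/\kappa$ and $\nu=\sqrt{s^2+1}\le2s$. For a set $I$ of $\kappa$ indices, take $\sigma=1$ and $\mu_i=0$ on $I$. Draw the other means independently from $\mathcal N(0,s^2)$ conditioned on $|\mu_i|>w$. Write $\PP_I$ for the resulting law of the data. The conditioning event has probability at least $1-\kappa/n\ge1/2$.

The density of each non-zero $|\mu_i|$ is at most $2/s$, and $z=\sqrt{2\log\kappa+1}\le w/3$. So the left side of (\ref{eq:sep}) has prior mean at most
\[
\frac{2n}s\int_{w-z}^\infty\bPhi\le\frac{2\kappa}w\,e^{-(w-z)^2/2}\le\kappa^{-7}.
\]
The prior thus gives mass at least $1/2$ to $\Theta_n(\kappa)$. If $\hat I$ is the set declared null, it follows that $\PP_I(\hat I=I)\ge1/4$.

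Let $\PP_0$ be the law of pure noise with variance $\nu^2$. Under $\PP_I$, the density of a null coordinate relative to $\mathcal N(0,\nu^2)$ is at most $\nu$. That of any other coordinate is at most $(1-\kappa/n)^{-1}$. So $d\PP_I/d\PP_0\le(e\nu)^\kappa$. Summing over $I$ gives
\[
\PP_0(|\hat I|=\kappa)\ge\frac14\binom n\kappa(e\nu)^{-\kappa}\ge\frac14(2ew)^{-\kappa},
\]
which proves i).

\paragraph{Upper bound.}
First consider $N\ge\kappa$ observations of pure noise, and let $E_m=\{y_{m+1}^2>2\hat\sigma_m^2\log m\}$.

Suppose that $\kappa\le m\le N/2$. Given $y_{m+1}=y$, the $m$ observations of smaller modulus are, in random order, independent Gaussians truncated to $[-y,y]$. Each has density at most $C(1+y)/y$. The event $E_m$ confines them to a Euclidean ball of volume at most $(\pi ey^2/\log m)^{m/2}$. Moreover $y_{m+1}^2\le2\hat\sigma_N^2$, and $\EE\hat\sigma_N^{2m}=\prod_{l<m}(1+2l/N)\le2^m$. Hence $\PP(E_m)\le(C/\log m)^{m/2}$. For $\kappa_0$ large enough,
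\begin{equation}\label{eq:sum}
\sum_{\kappa\le m\le N/2}\PP(E_m)\le(C/\log\kappa)^{\kappa/2}.
\end{equation}
With $N=n$, this is the second claim of ii).

For larger $m$, fix a small absolute constant $c_1>0$. By the inequalities of Markov and Chebyshev and the Gaussian tail bound, the following hold outside an event of probability $C/\sqrt{\log N}$:
\[
\hat\sigma^2_{\lceil N/2\rceil}\ge c_1,\qquad|\hat\sigma_N^2-1|\le N^{-1/4},\qquad y_N^2\le2\log N-1,\qquad\#\{i:y_i^2>c_1\log N\}\le N^{1-c_1/4}.
\]
Suppose that $E_m$ also holds for some $N/2<m<N$. Then $y_{m+1}^2>c_1\log N$, so $N-m\le N^{1-c_1/4}$ and $\hat\sigma_m^2\ge1-N^{-1/4}-2N^{-c_1/4}\log N$. For large $N$ this gives $y_{m+1}^2>2\log N-1$, a contradiction. On the same event, $2\hat\sigma_N^2\log N\le2\log N+1$.

Finally, let $(\mu,\sigma)\in\Theta_n(N)$. With probability at least $1-1/N$, all significant terms have $Y_i^2>2\log N+1$. Outside the exceptional events above, applied to the null terms, the search does not stop before $m=N$, stops at $m=N$, and makes no error. Together with (\ref{eq:sum}), this proves ii). $\square$

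\end{document}
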